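\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\title{\large\bf A short proof of asymptotic normality\\ for propensity score regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract: Propensity score regression (PSR) estimates how a treatment effect changes with a covariate. It uses two local linear regressions, the first of which has an estimated propensity score among its regressors. Wu, Han, Tong and Li derived its normal limit through a uniform comparison of the fits based on estimated and on true scores. We give a short proof that needs no such comparison. To first order, the error in each score perturbs one row and one column of a kernel matrix. The rows are negligible because the residuals have mean zero, and the columns are negligible because the derivative of the kernel integrates to zero. The only probabilistic tools are moment bounds, Bernstein's inequality and Lindeberg's theorem. We treat a scalar covariate of interest and formulate the regularity conditions ourselves: bounded covariates, overlap, a regular design density and kernel, smooth regression functions, uniformly integrable squared residuals, a nondegenerate variance, and bandwidth conditions that reduce to $Nh^3\to\infty$ and $Nh^5\to0$ for a common bandwidth $h$. This range includes bandwidths at which the uniform comparison fails.}

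\medskip
\noindent{\it Key words and phrases:} Generated regressor, heterogeneous treatment effect, local linear regression, propensity score.
\end{quotation}

\section{Introduction}

A treatment decision often rests on how the average effect varies with one characteristic, such as age. In an observational study, this curve must be adjusted for many other covariates. One option is to weight by the inverse of the propensity score \citep{AHL}. The propensity score regression (PSR) of \citet{WHTL} instead regresses the outcome on the characteristic and the estimated score, and then regresses the fitted effects on the characteristic alone. Confidence intervals for the PSR are based on the main result of that paper, its Theorem~2, which asserts consistency and asymptotic normality with an explicit variance.

However, this result is not routine. The responses of the second regression are dependent, and their errors contribute to the limiting variance. In addition, the residuals are centered given the true score, but need not be centered given the estimated one. \citet{WHTL} handle the estimated score with a preliminary theorem, which says that it changes the entire first-step surface by $O_p(N^{-1/2})$.

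We show that this preliminary theorem can be dispensed with. The estimator depends on the first-step surface only through weighted averages of its values at the sample points. Such averages are controlled by row and column sums of a kernel matrix. A single variance calculation for the column sums, applied to the kernel and to its derivative, both identifies the limiting variance and removes the estimated score. We need no covering argument, no theory of $U$-statistics and no expansion in the parameter of the score model.

Several ingredients are borrowed. Interchanging the two smoothing steps is the usual treatment of partial means \citep{Newey}. That the column sums of an imputation smoother estimate inverse propensity scores is central to \citet{LH}. Our rows and columns correspond to the two roles of a generated variable, as an argument and as a regressor, distinguished by \citet{HR} and \citet{Lee}. Moving a derivative from the kernel to the weight function is familiar from \citet{PSS}. Our contribution is to combine these ideas into an elementary proof.

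The estimator, the assumption on the score model, the undersmoothing condition and the conclusion are those of \citet{WHTL}, with a scalar covariate of interest as in their theorem. Their other regularity conditions appear in a supplement that we have not been able to consult. We therefore state our own in full and do not claim that the two lists agree clause by clause. Ours ask for bounded covariates, overlap, customary smoothness, design and moment conditions, a nondegenerate variance, and lower bounds on the bandwidths. We also prove that the lower bounds we use to handle the estimated score are already forced by their preliminary theorem, even in a model with uniform covariates and normal errors.

In \S\ref{sec:mot}, we define the estimator and review earlier arguments. In \S\ref{sec:psr}, we outline the proof and state the results, and \S\ref{sec:disc} discusses their scope. Complete proofs are in the Supplementary Material at the end of this paper.

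\section{Motivations}\label{sec:mot}

\subsection{Notation and assumptions}

We observe $N$ independent copies of $(X,D,Y)$. Here $X\in\Re^p$ contains the scalar covariate of interest $X^l$, the treatment is $D\in\{0,1\}$, and $Y=Y(D)$. Throughout, $D$ is independent of the potential outcomes $(Y(0),Y(1))$ given $X$. The target, at a fixed point $x^l$, is
\[
\tau(x^l)=\E\{Y(1)-Y(0)\mid X^l=x^l\}.
\]
Put $e=e(X)=\Prob(D=1\mid X)$, $Z=(X^l,e)\tp$, $m_d(z)=\E(Y\mid D=d,Z=z)$ and $\beta=m_1-m_0$. Iterated expectations give $\Prob\{D=1\mid Y(0),Y(1),Z\}=e$, as in \citet{RR}. Hence $m_d(Z)=\E\{Y(d)\mid Z\}$ and $\tau(X^l)=\E\{\beta(Z)\mid X^l\}$. We use the residuals
\[
\xi=Y-m_D(Z),\qquad
\psi=\Big(\frac De-\frac{1-D}{1-e}\Big)\xi=\frac{D-e}{e(1-e)}\,\xi,\qquad
\zeta=\beta(Z)-\tau(X^l).
\]
They satisfy $\E(\xi\mid D,Z)=\E(\psi\mid Z)=\E(\zeta\mid X^l)=0$.

\subsection{Two-step estimation}

Let $K$ be a kernel, let $h_1,h_2,h_3$ be bandwidths, and put $H=\mathrm{diag}(h_1,h_2)$. Given estimated scores $\hat e_i$, write $\hat Z_i=(X_i^l,\hat e_i)\tp$. For a point $z$, let $(u_{j1},u_{j2})\tp=H^{-1}(\hat Z_j-z)$. The first-step estimate $\hat\beta(z)$ is the coefficient of $D_j$ in the least squares regression of $Y_j$ on
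\[
(D_j,\ 1,\ D_ju_{j1},\ u_{j1},\ D_ju_{j2},\ u_{j2}),\qquad\text{with weights }K(u_{j1})K(u_{j2}).
\]
This regression fits a separate affine function in each treatment group. Thus
\begin{equation}\label{eq:split}
\hat\beta=\hat m_1-\hat m_0,
\end{equation}
where $\hat m_d$ is the local linear regression of $Y_j$ on $\hat Z_j$ among the units with $D_j=d$.

Next, put $t_i=(X_i^l-x^l)/h_3$. The PSR estimator $\hat\tau(x^l)$ is the intercept in the least squares regression of $\hat\beta(\hat Z_i)$ on $(1,t_i)$ with weights $K(t_i)$.

\subsection{Comparison with existing arguments}

Let $\tilde\beta$ be the first-step estimate computed from the true scores. As described in their main text, \citet{WHTL} reach the normal limit through their Theorem~1,
\begin{equation}\label{eq:unif}
\sup_z|\hat\beta(z)-\tilde\beta(z)|=O_p(N^{-1/2}).
\end{equation}
The two-step estimator with known scores then remains to be analyzed. We know of no other proof of their result.

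Related estimators have been studied with heavier tools. \citet{MRS} expand a local linear fit with generated regressors by empirical process methods, and \citet{Lee} extends this approach to trimmed partial means. For conditional treatment effects based on imputed outcomes, \citet{HY} use degenerate $U$-processes; see \citet{LZZ} for other regression estimators. \citet{WBK} explain the difficulty that arises when the outcome depends on the covariates other than through the score. That difficulty is present here, since $\E(\xi\mid D,X)$ need not vanish. We avoid it by conditioning only on $(D_i,Z_i)_{i\le N}$ and bounding the score errors in absolute value.

\section{Asymptotic normality of the PSR}\label{sec:psr}

\subsection{Description of the approach}

For $u\in\Re^2$, let $\kappa(u)=K(u_1)K(u_2)(1,u_1,u_2)\tp$ and $\kappa'=\partial\kappa/\partial u_2$. Put
\[
u_{ij}=H^{-1}(Z_j-Z_i),\qquad \hat u_{ij}=H^{-1}(\hat Z_j-\hat Z_i),\qquad s_i=(\hat e_i-e_i)/h_2 .
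\]
Unit $j$ enters the fit at unit $i$ through $\kappa(\hat u_{ij})$. Since $\hat u_{ij}=u_{ij}+(0,s_j-s_i)\tp$, we write
\begin{equation}\label{eq:taylor}
\kappa(\hat u_{ij})=\kappa(u_{ij})+s_j\kappa'(u_{ij})-s_i\kappa'(u_{ij})+R_{ij},
\end{equation}
where $R_{ij}$ is a Taylor remainder. We must multiply by $\xi_j$ and sum, with weights, over $i$ and $j$. Each linear term contains the score error of only one unit, so we can sum over the other index first. The proof has three steps.
\begin{description}
\item[Step 0:] Check that the local design matrices are invertible at the $N$ sample points.
\item[Step 1:] Compute the weighted sums over $i$. For $\kappa$, they are close to inverse propensity weights. For $\kappa'$, they are small, because $\int\kappa'\,du_2=0$.
\item[Step 2:] Substitute \eqref{eq:taylor}. Step 1 handles its first two terms. The third is small after summing over $j$, because the $\xi_j$ are centered.
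\end{description}

\subsection{Theoretical properties}

Below, $c$ and $C$ are positive constants that do not depend on $N$ and may change from line to line.

\medskip\noindent
\emph{Assumption 1.} We have $e(X)=g(X\tp\alpha)$ for a known $g$ with bounded second derivative, and $\hat e_i=g(X_i\tp\hat\alpha)$ with $\hat\alpha-\alpha=O_p(N^{-1/2})$.

\medskip\noindent
\emph{Assumption 2.}
\begin{itemize}
\item[(i)] $K$ is a symmetric, absolutely continuous probability density that is positive on an interval $[-b,b]$ with $b>0$. Moreover, $K(t)+|K'(t)|\le C(1+|t|)^{-5}$, and $K'(t)$ and $tK'(t)$ have bounded variation.
\item[(ii)] $X$ is bounded and $c\le e(X)\le1-c$.
\item[(iii)] $Z$ has a bounded density $q$, set to zero off its support $\cZ$. For large $N$ and all $z\in\cZ$, we have $\Prob(Z\in z+H[-b,b]^2)\ge ch_1h_2$. For all real $x$ and $s$,
\begin{equation}\label{eq:shift}
\int|q(x,e+s)-q(x,e)|\,de\le C|s| .
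\end{equation}
\item[(iv)] The functions $m_0,m_1$ extend to $\Re^2$, and $\tau$ extends to $\Re$, with bounded first and second derivatives.
\item[(v)] $\sup_{d,z}\E(\xi^21\{|\xi|>t\}\mid D=d,Z=z)\to0$ as $t\to\infty$.
\item[(vi)] Let $\sigma^2(z)=\E(\psi^2\mid Z=z)$. For almost every $e$, the functions $q$ and $\sigma^2q$ are continuous at $(x^l,e)$. The density $f(x)=\int q(x,e)\,de$ of $X^l$ is positive at $x^l$.
\end{itemize}

Part (i) covers the Gaussian, Epanechnikov, biweight and triangular kernels. Parts (iii) and (vi) hold if $\cZ$ is a rectangle on which $q$ is positive and Lipschitz and $\sigma^2$ is continuous, and $x^l$ is an interior point. If $h_1$ and $h_2$ have the same order, the rectangle may be replaced by the band between two disjoint Lipschitz graphs. In particular, $q$ may jump at the boundary, and no observations are trimmed. Part (v) follows from a bounded conditional moment of any order above two. Conditional moments given $X^l=x^l$ refer to the versions that are continuous at $x^l$.

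As in \citet{WHTL}, let $\nu=\int K^2$, $\bar K(t)=\int K(s)K(t+h_1s/h_3)\,ds$, and
\[
\V(x^l)=\frac{1}{Nh_3f(x^l)}\bigg[\nu\,\V\{\beta(Z)\mid X^l=x^l\}
+\int\bar K^2(t)\,dt\;\E\Big\{\frac{(D-e)^2\xi^2}{e^2(1-e)^2}\,\Big|\,X^l=x^l\Big\}\bigg].
\]

\noindent
\emph{Assumption 3.}
\begin{itemize}
\item[(i)] $h_1,h_2,h_3\to0$, $Nh_3\to\infty$ and $Nh_1h_2/\log N\to\infty$.
\item[(ii)] $\liminf Nh_3\V(x^l)>0$.
\item[(iii)] $(h_1+h_3)/(Nh_1h_2^3)\to0$ and $h_3/(Nh_2^4)\to0$.
\item[(iv)] $\sqrt{Nh_3}\,(h_1^2+h_2^2+h_3^2)\to0$.
\end{itemize}

Part (ii) holds if $\V\{\beta(Z)\mid X^l=x^l\}>0$. It also holds if $\E(\psi^2\mid X^l=x^l)>0$ and $h_1=O(h_3)$. Part (iv) is the undersmoothing condition of \citet{WHTL}. The ratio $h_1/h_3$ need not converge or stay bounded.

Our first result is an expansion in which the estimated scores may depend on the data in any way.

\begin{thm}\label{thm:exp}
Let Assumptions 2 and 3(i) hold. Suppose that $\max_i|\hat e_i-e_i|=O_p(\delta)$ for a positive sequence $\delta=o(h_2)$. Then $\hat\tau(x^l)$ is well defined with probability tending to one, and
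\begin{align*}
\hat\tau(x^l)-\tau(x^l)={}&\frac1{Nh_3f(x^l)}\sum_{i=1}^N\{K(t_i)\zeta_i+\bar K(t_i)\psi_i\}\\
&+o_p\{(Nh_3)^{-1/2}\}+O_p(h_1^2+h_2^2+h_3^2+r_N),
\end{align*}
where
\[
r_N=\delta+\frac{\delta^2}{h_2^2}+\frac{\delta\omega}{h_2},\qquad
\omega=\Big(\frac{h_1+h_3}{Nh_1h_2h_3}\Big)^{1/2}.
\]
\end{thm}

Taking $\delta=N^{-1/2}$ yields the conclusion of Theorem 2 of \citet{WHTL}.

\begin{thm}\label{thm:clt}
Under Assumptions 1--3, $\hat\tau(x^l)\to\tau(x^l)$ in probability, and
\[
\V(x^l)^{-1/2}\{\hat\tau(x^l)-\tau(x^l)\}\xrightarrow{d}N(0,1).
\]
\end{thm}

Assumption 3(iii) is used only to make $r_N$ negligible. The next proposition shows that it is no additional restriction in comparison with a proof based on \eqref{eq:unif}. The proposition is not used in proving the theorems.

\begin{prop}\label{prop:band}
Let Assumptions 2(i), 3(i) and 3(iv) hold. There is a model satisfying Assumptions 1 and 2, with uniform $Z$ and normal errors, in which \eqref{eq:unif} implies $\liminf Nh_1h_2^3>0$. This is so even if the supremum is restricted to a neighborhood of the center of $\cZ$. In turn, $\liminf Nh_1h_2^3>0$ implies Assumption 3(iii).
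\end{prop}

For a common bandwidth $h$, the rate conditions in Assumption 3 reduce to $Nh^3\to\infty$ and $Nh^5\to0$, whereas \eqref{eq:unif} can fail as soon as $Nh^4\to0$. Finally, the score model need not be parametric.

\begin{corollary}\label{cor}
Let $h_1=h_2=h_3=h$, with $Nh^2/\log N\to\infty$ and $Nh^5\to0$. Under Assumptions 2 and 3(ii), the conclusions of Theorem \ref{thm:clt} hold for any estimated scores with $\max_i|\hat e_i-e_i|=O_p(h^2)$.
\end{corollary}

\section{Discussion}\label{sec:disc}

The proof uses only the size of the score errors. It therefore needs neither sample splitting nor smoothness of the regression of $Y$ on a perturbed score, and it allows the covariates other than $X^l$ to include discrete ones.

Overlap and the lower bound in Assumption 2(iii) supply each local regression with enough treated and control units. The overlap constant may be small, but it is fixed, so scores that accumulate at zero or one are not covered. We have also not treated the further results of \citet{WHTL} on variance estimation and on discrete or multivariate $X^l$.

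\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

In \S\S\ref{sec:design}--\ref{sec:proof1}, Assumptions 2 and 3(i) are in force and $N$ is large. By \eqref{eq:split}, we may study one treatment group $d$ at a time. Write $m=m_d$, $\hat m=\hat m_d$ and $I_j=1\{D_j=d\}$. Let $\pi(e)=e$ if $d=1$, and $\pi(e)=1-e$ if $d=0$. Put $n=Nh_1h_2$, $\iota=(1,0,0)\tp$ and $\mu_2=\int t^2K(t)\,dt$. Euclidean and operator norms are both written $|\cdot|$.

Let $\cF$ be the $\sigma$-field generated by $(D_i,Z_i)_{i\le N}$. Given $\cF$, the $\xi_j$ are independent and centered, with bounded variances. We often use Markov's inequality in the following form: a nonnegative variable is $O_p(a_N)$, or $o_p(a_N)$, if its conditional mean given $\cF$ is.

\section{The design matrices}\label{sec:design}

The function $B(u)=(1+|u_1|)^{-2}(1+|u_2|)^{-2}$ is even, bounded and integrable. By Assumption 2(i),
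\begin{equation}\label{eq:env}
(1+|u|)^2\{|\kappa(u+w)|+|\kappa'(u+w)|\}\le CB(u)\qquad(|w|\le1).
\end{equation}
Define $M(u)=\kappa(u)(1,u\tp)$ and
\[
S_i=\frac1n\sum_jI_jM(u_{ij}),\qquad S(z)=\int M(u)\,(\pi q)(z+Hu)\,du ,
\]
where $(\pi q)(x,e)=\pi(e)q(x,e)$.

\begin{lemma}\label{lem:design}
We have $|S(z)^{-1}|\le C$ on $\cZ$, and $\E\{|S_i-S(Z_i)|^2\mid Z_i\}\le C/n$. There is an event $\cE\in\cF$, with probability tending to one, on which
\[
\max_i|S_i^{-1}|\le C\qquad\text{and}\qquad\max_i\frac1n\sum_jB(u_{ij})\le C .
\]
\end{lemma}

\begin{proof}
For $z\in\cZ$ and a unit vector $\gamma$,
\[
\gamma\tp S(z)\gamma\ge c\int_{[-b,b]^2}\{(1,u\tp)\gamma\}^2q(z+Hu)\,du .
\]
By Assumption 2(iii), the measure $q(z+Hu)\,du$ gives the square mass at least $c$. It has bounded density, so the part of the square where $|(1,u\tp)\gamma|\le\varepsilon$ has mass at most $C\varepsilon$, uniformly in $\gamma$. A small fixed $\varepsilon$ gives the first claim.

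Given $Z_i$, the terms $I_jM(u_{ij})$ with $j\ne i$ are independent and bounded. They have mean $h_1h_2S(Z_i)$ and second moment at most $Ch_1h_2$. The term $j=i$ is bounded. This gives the second claim.

Bernstein's inequality states that a sum of independent centered variables, each bounded by $C$ and with total variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2v+2Ct/3)\}$. Applied to each entry, it gives $\Prob\{|S_i-S(Z_i)|>\varepsilon\}\le C\exp(-c_\varepsilon n)$ for fixed $\varepsilon>0$. The same bound applies to the deviation of $n^{-1}\sum_jB(u_{ij})$ from its conditional mean, which is bounded. Since $n/\log N\to\infty$, a union bound over $i$ completes the proof.
\end{proof}

\section{The column sums}

Let $L(t)$ be either $K(t)$ or $tK(t)$. Put $L_i=L(t_i)/h_3$ and $\bar L(t)=\int K(s)L(t+h_1s/h_3)\,ds$. Note that $\E|L_i|\le C$. For $\phi\in\{\kappa,\kappa'\}$, define on $\cE$ the $\cF$-measurable sums
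\[
A_j(\phi)=\frac1n\sum_iL_i\,\iota\tp S_i^{-1}\phi(u_{ij}).
\]

\begin{lemma}\label{lem:col}
We have
\[
\text{\rm(a)}\ \ \frac1N\sum_j\Big\{A_j(\kappa)-\frac{\bar L(t_j)}{h_3\pi(e_j)}\Big\}^2=o_p(h_3^{-1}),
\qquad
\text{\rm(b)}\ \ \frac1N\sum_j|A_j(\kappa')|=O_p(h_2+\omega).
\]
\end{lemma}

\begin{proof}
Let $\theta(z)=q(z)S(z)^{-1}\iota$ on $\cZ$, and $\theta=0$ elsewhere, so that $|\theta|\le C$. The population version of $A_j(\phi)$ is $a(Z_j;\phi)$, where
\[
a(z;\phi)=\int\frac1{h_3}L\Big(\frac{z_1-h_1u_1-x^l}{h_3}\Big)\theta(z-Hu)\tp\phi(u)\,du .
\]
Put $\rho_j=1+|X_j^l-x^l|/(h_1+h_3)$. Both parts rest on the bound
\begin{equation}\label{eq:var}
\frac1N\sum_j\rho_j^2\{A_j(\phi)-a(Z_j;\phi)\}^2=O_p\Big(\frac1{nh_3}\Big).
\end{equation}

To prove it, let $\Omega_i=(1+|t_i|)|L_i|$, so that $\E\Omega_i^2\le C/h_3$. Since $\rho_j\le(1+|t_i|)(1+|u_{ij}|)$, \eqref{eq:env} gives $\rho_j|L_i\phi(u_{ij})|\le C\Omega_iB(u_{ij})$. Let $V_{ij}=L_i\iota\tp S(Z_i)^{-1}\phi(u_{ij})$. On $\cE$,
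\[
\rho_j\Big|A_j(\phi)-\frac1n\sum_iV_{ij}\Big|\le\frac Cn\sum_iB(u_{ij})\,\Omega_i|S_i-S(Z_i)| .
\]
The symmetric matrix $\{B(u_{ij})/n\}$ has bounded row sums. By the Cauchy--Schwarz inequality, the square of the right side, averaged over $j$, is therefore at most $CN^{-1}\sum_i\Omega_i^2|S_i-S(Z_i)|^2$. This has mean at most $C/(nh_3)$ by Lemma \ref{lem:design}.

Given $Z_j$, the $V_{ij}$ with $i\neq j$ are independent with mean $h_1h_2a(Z_j;\phi)$. Integrating over $Z_j$ first gives $\E(\rho_j^2V_{ij}^2)\le Ch_1h_2/h_3$ for $i\ne j$, while $\E(\rho_j^2V_{jj}^2)\le C/h_3$. Hence $\E[\rho_j^2\{n^{-1}\sum_iV_{ij}-a(Z_j;\phi)\}^2]\le C/(nh_3)$, and \eqref{eq:var} follows.

\smallskip
(a) By \eqref{eq:var}, we may replace $A_j(\kappa)$ with $a(Z_j;\kappa)$. By symmetry of $K$, we have $\bar L(t)=\int L(t-h_1u_1/h_3)\,\iota\tp\kappa(u)\,du$. The Cauchy--Schwarz inequality and the substitution $z=(x^l+h_3t+h_1u_1,e)$ give
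\begin{multline*}
h_3\,\E\Big\{a(Z_j;\kappa)-\frac{\bar L(t_j)}{h_3\pi(e_j)}\Big\}^2
\le C\iiint L(t)^2|\kappa(u)|\,
\Big|\theta(x^l+h_3t,e-h_2u_2)-\frac{\iota}{\pi(e)}\Big|^2\\
\times q(x^l+h_3t+h_1u_1,e)\,du\,dt\,de .
\end{multline*}
Here $e\in[c,1-c]$, and the integrand is at most $CL(t)^2|\kappa(u)|$. Fix $t$, $u$ and a value of $e$ such that $q$ is continuous at $(x^l,e)$. If $q(x^l,e)=0$, the last factor tends to zero. Otherwise, for any $z_N\to(x^l,e)$, we have $S(z_N)\to\pi(e)q(x^l,e)\,\mathrm{diag}(1,\mu_2,\mu_2)$, and so $\theta(z_N)\to\iota/\pi(e)$. Dominated convergence proves (a).

\smallskip
(b) Since $\E\rho_j^{-2}\le C(h_1+h_3)$, \eqref{eq:var} and the Cauchy--Schwarz inequality give
\[
\frac1N\sum_j|A_j(\kappa')-a(Z_j;\kappa')|=O_p(\omega).
\]
Property \eqref{eq:shift} passes from $q$ to $\pi q$, and then to $S$, which is an integral of translates of $\pi q$. It also passes to $\theta$, because
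\[
|\theta(z)-\theta(z')|\le C|q(z)-q(z')|+C|S(z)-S(z')| .
\]
(If either point is outside $\cZ$, the first term on the right suffices.) Since $\int\kappa'(u)\,du_2=0$, we may subtract $\theta(z_1-h_1u_1,z_2)$ from $\theta(z-Hu)$ in the definition of $a(z;\kappa')$. Integrating first over $z_2$ and then over $z_1$, we obtain
\[
\E|a(Z_j;\kappa')|\le C\int|a(z;\kappa')|\,dz\le C\int|L(t)|\,dt\int h_2|u_2||\kappa'(u)|\,du\le Ch_2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:exp}}\label{sec:proof1}

\emph{The first regression.} Write $\mathcal R$ for any remainder of the order stated in the theorem. We show that
\begin{equation}\label{eq:arm}
\frac1N\sum_iL_i\{\hat m(\hat Z_i)-m(Z_i)\}=\frac1{Nh_3}\sum_j\bar L(t_j)\frac{I_j\xi_j}{\pi(e_j)}+\mathcal R .
\end{equation}
It suffices to work on $\cE\cap\{\max_i|s_i|\le\eta\}$, where $\eta=C_0\delta/h_2\to0$ and $C_0$ is an arbitrary fixed constant. We take expectations only of quantities that do not involve the $s_i$.

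Let $\hat S_i=n^{-1}\sum_jI_jM(\hat u_{ij})$. By \eqref{eq:env} and Lemma \ref{lem:design}, $|\hat S_i-S_i|\le C\eta$ for all $i$. Thus $\hat S_i$ is invertible, $|\hat S_i^{-1}-S_i^{-1}|\le C\eta$, and
\[
\hat m(\hat Z_i)=\iota\tp\hat S_i^{-1}\frac1n\sum_jI_j\kappa(\hat u_{ij})Y_j .
\]
When $I_j=1$, Assumption 2(iv) gives
\[
Y_j=m(Z_i)+\nabla m(Z_i)\tp H\hat u_{ij}+\xi_j+O\{(h_1^2+h_2^2)|u_{ij}|^2+\delta\}.
\]
Least squares reproduces the affine part exactly. Using \eqref{eq:env} for the last term, we get, uniformly in $i$,
\[
\hat m(\hat Z_i)-m(Z_i)=\iota\tp\hat S_i^{-1}T_i+O(h_1^2+h_2^2+\delta),\qquad
T_i=\frac1n\sum_jI_j\xi_j\kappa(\hat u_{ij}).
\]

Split $T_i=T_i^{(1)}+\dots+T_i^{(4)}$ according to the four terms of \eqref{eq:taylor}, and let $\|T\|=N^{-1}\sum_i|L_i||T_i|$. On $\cE$, for $\phi\in\{\kappa,\kappa'\}$, the row sum $n^{-1}\sum_jI_j\xi_j\phi(u_{ij})$ has second moment at most $C/n$ given $\cF$. Also, $|T_i^{(2)}|\le C\eta n^{-1}\sum_j|\xi_j|B(u_{ij})$. Hence
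\[
\|T^{(1)}\|=O_p(n^{-1/2}),\qquad\|T^{(2)}\|=O_p(\eta),\qquad\|T^{(3)}\|=O_p(\eta n^{-1/2}).
\]
For the fourth term, $R_{ii}=0$ and $|R_{ij}|\le2\eta J(u_{ij})$, where $J(u)$ is the variation of $\kappa'(u_1,\cdot)$ over $[u_2-2\eta,u_2+2\eta]$. Assumption 2(i) and Fubini's theorem give $\int J\le C\eta$. So $\E\{|\xi_j|J(u_{ij})\mid Z_i\}\le Ch_1h_2\eta$ for $j\ne i$, and $\|T^{(4)}\|=O_p(\eta^2)$.

We now discard $T^{(3)}$ and $T^{(4)}$, replace $\hat S_i$ with $S_i$, and sum over $i$ first:
\[
\frac1N\sum_iL_i\iota\tp\hat S_i^{-1}T_i
=\frac1N\sum_jI_j\xi_jA_j(\kappa)+\frac1N\sum_js_jI_j\xi_jA_j(\kappa')+O_p(\eta n^{-1/2}+\eta^2).
\]
By Lemma \ref{lem:col}(b), the second term on the right is bounded in absolute value by $\eta N^{-1}\sum_j|\xi_j||A_j(\kappa')|=O_p(\delta+\eta\omega)$. In the first term, replace $A_j(\kappa)$ with $\bar L(t_j)/\{h_3\pi(e_j)\}$. Given $\cF$, the resulting error has mean zero and variance $o_p\{(Nh_3)^{-1}\}$, by Lemma \ref{lem:col}(a). Since $n^{-1/2}\le\omega$, this proves \eqref{eq:arm}.

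\medskip\noindent
\emph{The second regression.} Subtract \eqref{eq:arm} for $d=0$ from \eqref{eq:arm} for $d=1$, and use
$\beta(Z_i)=\tau(x^l)+h_3\tau'(x^l)t_i+\zeta_i+O(h_3^2t_i^2)$. This gives
\[
\frac1N\sum_iL_i\{\hat\beta(\hat Z_i)-\tau(x^l)-h_3\tau'(x^l)t_i\}=\Delta(L)+\mathcal R,
\]
where $\Delta(L)=(Nh_3)^{-1}\sum_i\{L(t_i)\zeta_i+\bar L(t_i)\psi_i\}$. The summands are independent and centered, and $\int\bar L^2\le\int L^2$ by Jensen's inequality. Hence $\Delta(L)=O_p\{(Nh_3)^{-1/2}\}$.

The density $f$ is bounded, and it is continuous at $x^l$ by dominated convergence. By Chebyshev's inequality, $Q=(Nh_3)^{-1}\sum_iK(t_i)(1,t_i)\tp(1,t_i)$ therefore converges in probability to $f(x^l)\,\mathrm{diag}(1,\mu_2)$. The normal equations now give
\[
\hat\tau(x^l)-\tau(x^l)=(1,0)\,Q^{-1}\begin{pmatrix}\Delta(K)+\mathcal R\\ \Delta(tK)+\mathcal R\end{pmatrix}
=\frac{\Delta(K)}{f(x^l)}+\mathcal R ,
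\]
which is the stated expansion.\qed

\section{Proofs of Theorem \ref{thm:clt} and Corollary \ref{cor}}

Since $X$ is bounded and $g$ is locally Lipschitz, Assumption 1 allows $\delta=N^{-1/2}$. Assumption 3(iii) implies $Nh_2^3\to\infty$, so $\delta=o(h_2)$. It also gives
\[
\sqrt{Nh_3}\,r_N=h_3^{1/2}+\Big(\frac{h_3}{Nh_2^4}\Big)^{1/2}+\Big(\frac{h_1+h_3}{Nh_1h_2^3}\Big)^{1/2}\to0 .
\]
For the corollary, take $\delta=h^2$, so that $r_N=2h^2+(2/N)^{1/2}$. In both cases, undersmoothing makes the whole remainder in Theorem \ref{thm:exp} $o_p\{(Nh_3)^{-1/2}\}$. By Assumption 3(ii), it remains to study the sum of the independent centered variables $W_i=K(t_i)\zeta_i+\bar K(t_i)\psi_i$.

Let $G_1(x)=\int\{\beta(x,e)-\tau(x)\}^2q(x,e)\,de$ and $G_2(x)=\int(\sigma^2q)(x,e)\,de$. Both are bounded and continuous at $x^l$. Since $\E(\zeta\psi\mid Z)=0$,
\begin{align*}
h_3^{-1}\E W_i^2&=\int K^2(t)G_1(x^l+h_3t)\,dt+\int\bar K^2(t)G_2(x^l+h_3t)\,dt\\
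&=f(x^l)^2Nh_3\V(x^l)+o(1).
\end{align*}
The last step is dominated convergence. For the second integral, Jensen's inequality first bounds the error by $\iint K(s)K^2(t)|G_2(x^l+h_3t-h_1s)-G_2(x^l)|\,ds\,dt$.

Finally, $|W_i|\le C(K+\bar K)(t_i)(1+|\xi_i|)$, where $K+\bar K\le C$ and $\E(K+\bar K)^2(t_i)\le Ch_3$. For every $\varepsilon>0$, Assumption 2(v) gives
\begin{multline*}
h_3^{-1}\E\big[W_i^21\{|W_i|>\varepsilon\sqrt{Nh_3}\}\big]\\
\le C\sup_{d,z}\E\big[(1+|\xi|)^21\{1+|\xi|>c\varepsilon\sqrt{Nh_3}\}\mid D=d,Z=z\big]\to0 .
\end{multline*}
This is Lindeberg's condition, so $\sum_iW_i/(N\E W_1^2)^{1/2}\xrightarrow{d}N(0,1)$. The stated normal limit follows. Consistency follows as well, because $\V(x^l)=O\{(Nh_3)^{-1}\}\to0$.\qed

\section{Proof of Proposition \ref{prop:band}}

Let $X=(X^l,U,1)\tp$, with $(X^l,U)$ uniform on $[-1,1]\times[1/4,3/4]$, and let $x^l=0$. Take $g(t)=t$ on $[1/8,7/8]$, $\alpha=(0,1,0)\tp$ and $\hat\alpha=(0,1,N^{-1/2})\tp$. Let $Y(0)=Y(1)$ be standard normal and independent of $(X,D)$. Assumptions 1 and 2 hold. For large $N$, we have $\hat e_i=e_i+N^{-1/2}$, and so $\hat\beta(0,e)=\tilde\beta(0,e-N^{-1/2})$.

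For a constant $\lambda$ chosen below, put $k=\lceil3\lambda h_2\sqrt N\rceil$, $z^{(1)}=(0,1/2)$ and $z^{(2)}=(0,1/2-kN^{-1/2})$. Summing \eqref{eq:unif} along $k$ steps of length $N^{-1/2}$ gives
\begin{equation}\label{eq:tel}
\tilde\beta(z^{(1)})-\tilde\beta(z^{(2)})=O_p(h_2+N^{-1/2}).
\end{equation}

For $a=1,2$, the weights of the treated outcomes in $\tilde\beta(z^{(a)})$ sum to one. The argument of Lemma \ref{lem:design}, applied at $z^{(a)}$, bounds them in absolute value by $CB\{H^{-1}(Z_j-z^{(a)})\}/n$ with probability tending to one. Here $C$ does not depend on $\lambda$. By Chebyshev's inequality, their total absolute weight outside the box $z^{(a)}+H[-\lambda,\lambda]^2$ is at most $C\int_{|u|>\lambda}B(u)\,du+o_p(1)$. Fix $\lambda$ so that this is below $1/4$ with probability tending to one.

The two boxes are disjoint. On the left of \eqref{eq:tel}, the coefficients of the $O_p(n)$ treated outcomes in the first box therefore sum to at least $1/2$. Given $\cF$, the left side is centered normal, and the Cauchy--Schwarz inequality shows that the reciprocal of its variance is $O_p(n)$. Thus \eqref{eq:tel} forces $n^{-1/2}=O(h_2+N^{-1/2})$. As $n/N\to0$, this means $\liminf Nh_1h_2^3>0$.

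The first half of Assumption 3(iii) is now immediate. The second follows from Assumption 3(iv), because
\[
\Big(\frac{h_3}{Nh_2^4}\Big)^3=\frac{(Nh_3h_1^4)\,h_3^2}{(Nh_1h_2^3)^4}\to0 .
\]
This completes the proof.\qed

\end{document}
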